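# The Maximum Regret of Conditional Empirical Success Rules in Stratified Experiments, to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who uses an experiment to choose between two treatments needs to know how much welfare sampling error can cost. Manski (2003, 2004) bounded this cost for conditional empirical success (CES) rules. This paper determines the worst-case cost to second order, assuming stratified random sampling, a finite covariate space with known distribution, and arbitrary outcome distributions on [0, 1]. The result is asymptotic and holds as all stratum sample sizes grow, at any relative rates. The leading term is the known Gaussian one. The second term is the value of an explicit finite-dimensional optimization problem and depends on the arithmetic of the sample sizes.

It follows that, in large samples, binary outcomes need not be least favorable, and that slightly unbalancing a design can lower maximum regret. The second term also determines when covariate information is beneficial. Let a binary covariate take its rarer value with probability ε, and let no stratum be empty. The CES rule then beats every rule that treats both covariate values alike once each treatment has been given to order 1/ε subjects with the common value. Manski's condition requires order 1/ε². For balanced designs, the threshold is found exactly to leading order as ε → 0.

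## 1. Introduction

A simple way to use experimental data is to give each group of persons the treatment with the higher average outcome in that group. Manski (2003, 2004) called such rules *conditional empirical success* rules. His main result, Proposition 2 of the 2003 paper, bounds their expected welfare in stratified experiments with two treatments and outcomes in [0, 1].

Let σ be the largest possible standard error of the estimated treatment effect in a group. Using Hoeffding (1963), Manski bounded the probability of error at effect size δ by exp(−δ²/2σ²). The welfare loss is then at most e^{−1/2}σ ≈ 0.607σ. From this bound he derived sample sizes that suffice for conditioning on covariates to be beneficial.

Later research has gone in several directions. Manski and Tetenov (2016) extended the bound to many treatments and made exact computations for binary outcomes. Bentkus (2004) sharpened Hoeffding's inequalities to within constant factors. Hirano and Porter (2009) reduced the local asymptotic problem to a Gaussian one, in which maximum regret is about 0.170σ; see also Tetenov (2012).

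Schlag (2006) and Stoye (2009) found exact minimax-regret rules for balanced designs. These rules first convert bounded outcomes into binary ones at random. Stoye also showed that minimax regret calls for conditioning on all covariates. Guggenberger and Huang (2025) computed minimax-regret rules for unequal samples. Stoye (2012) and Ishihara and Kurisu (2024) compared pooling with conditioning under cross-covariate restrictions.

As far as I know, this work leaves the worst-case performance of the CES rule itself, with general bounded outcomes, undetermined beyond first order. The gap matters because the first-order terms cancel when one asks whether to condition on a rare covariate value. This paper supplies the second term.

Section 2 sets out the problem. Section 3 uses standard tools to obtain preliminary bounds that hold at all sample sizes.

Section 4 contains the main result, Proposition 2. Let w be the largest weight that the estimated effect places on one subject. Suppose that all stratum sample sizes grow and that δ/σ stays in a compact subset of (0, ∞). Then the worst-case error probability is

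$$\Phi\big(-(\delta-\Lambda)/\sigma\big)+o(w/\sigma),$$

where Λ ∈ [0, w/2] is given by formula (10). The correction Λ expresses a trade-off. By narrowing the ranges of the outcome distributions, nature gives up variance, but it may move the estimate onto a coarse lattice and place an atom just on the wrong side of zero.

The closest antecedent is Decrouez and Hall (2013). For *fixed* lattice distributions, they showed that the lattice term of Esseen (1945) drops out of the expansion for a sum of two means if a ratio of spans and sample sizes tends to an irrational number, or slowly to a rational one. The idea that a judicious choice of sample sizes removes lattice effects is theirs. The contribution here is to solve the extremal problem over *all* distributions, which may adapt to the design.

Section 5 applies the result to the use of covariate information.

## 2. The Planner's Problem

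### 2.1. The Setting

There are two treatments, t = 0, 1, with outcomes y(t) ∈ [0, 1]. Welfare is the population mean outcome. The covariate x has a known distribution with finite support X. All distributions of outcomes given x are feasible states of nature.

For each *stratum* (t, ξ), the experimenter draws $N_{t\xi}\ge1$ subjects at random among persons with x = ξ and gives them treatment t. Their average outcome is $\bar y_{t\xi}$.

A map v on X partitions X into *cells*. In cell ν, the CES rule $z_v$ chooses the treatment with the larger value of $\sum_\xi P(x=\xi\mid v=\nu)\,\bar y_{t\xi}$. Ties go to treatment 0. Rule $z_x$ conditions on all covariates. The maximum regret R(z) of a rule z is the supremum, over states, of optimal welfare minus the expected welfare W(z).

### 2.2. The Sharp Finite-Sample Penalty

Fix a cell and index its strata by k = 1, …, K. If stratum k is (t, ξ), put

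$$n_k=N_{t\xi},\qquad \pi_k=P(x=\xi\mid v=\nu),\qquad w_k=\pi_k/n_k .$$

Define a Euclidean norm on $\mathbb R^K$ and two design constants by

$$\|a\|^2=\tfrac14\sum_k n_ka_k^2,\qquad \sigma=\|(w_1,\dots,w_K)\|,\qquad w=\max_k w_k. \tag{1}$$

Note that w ≤ 2σ.

Suppose that treatment 1 is better in the cell by δ > 0. For subject i in stratum k, let $U_i=w_ky_i$ if t = 0 and $U_i=w_k(1-y_i)$ if t = 1. The $U_i$ are independent, and are identically distributed within strata. Their laws on $[0,w_k]$ are arbitrary, subject to

$$\sum_i (w_{k(i)}/2-EU_i)=\delta. \tag{2}$$

Let $S=\sum_i(U_i-EU_i)$, with variance $s^2\le\sigma^2$ and third moment γ. The rule errs when S ≥ δ. The case in which treatment 0 is better is symmetric, except that the inequality is strict. Define

$$e(\delta)=\sup P(S\ge\delta),\qquad \rho=\sup_{0<\delta\le1}\delta\, e(\delta),$$

where the first supremum is over all laws satisfying (2).

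Let $W_v^*$ be the highest welfare attainable by conditioning on v when the state is known. Let $\delta_\nu$ be the absolute treatment effect in cell ν. Then

$$W_v^*-\sum_\nu P(v=\nu)\,\delta_\nu e_\nu(\delta_\nu)\ \le\ W(z_v)\ \le\ W_v^*. \tag{3}$$

States may be chosen separately in each cell, so no smaller penalty depending on the state only through the $\delta_\nu$ is valid. For the same reason, the largest penalty is $\sum_\nu P(v=\nu)\rho_\nu$, and

$$R(z_x)=\sum_\xi P(x=\xi)\rho_\xi .$$

Manski's Proposition 2 is (3) with e(δ) replaced by exp(−δ²/2σ²). The task here is to evaluate e(δ) and ρ.

Let Φ and φ be the standard normal distribution function and density. The function dΦ(−d) has a unique maximizer d* ≈ 0.7518. Put

$$\kappa=d^*\Phi(-d^*)\approx0.16997,\qquad \beta=\Phi(-d^*)=d^*\varphi(d^*)\approx0.2261 .$$

The letters c and C denote positive constants that may change from line to line.

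## 3. Bounds That Hold in Every Design

### 3.1. Smoothing the Error Probability

The analysis uses the following approximation to the step function. Equivalent smoothing of distribution functions goes back to Prawitz (1972). Write $\hat q(\theta)=\int e^{-i\theta y}q(y)\,dy$.

**Approximation Theorem** (Vaaler, 1985, Lemma 5, Theorem 6 and Corollary 7): There is a function $M_1$, with limits 0 at −∞ and 1 at +∞, whose derivative is even and integrable with Fourier transform J(θ/2π). Here J(0) = 1, J(r) = 0 for |r| ≥ 1, and J(r) = πr(1 − |r|)cot(πr) + |r| otherwise. The function $\psi=1_{[0,\infty)}-M_1$ satisfies

$$|\psi(y)|\le\tfrac12\Big(\frac{\sin\pi y}{\pi y}\Big)^2,\qquad \hat\psi(0)=0,\qquad \hat\psi(\theta)=\frac{1-J(\theta/2\pi)}{i\theta}\quad(\theta\ne0).\qquad\square$$

Also let $M_0$ be the distribution function with density proportional to $(\sin y/y)^4$. Its tails are $O(|y|^{-3})$, and its characteristic function vanishes outside [−4, 4].

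**Lemma 1:** Let S be a sum of independent centered variables, each confined to an interval of length 1. Let it have variance s² > 0, third moment γ and characteristic function f. Then

$$|f(\theta)|\le\exp[-s^2(1-\cos\theta)],\qquad|\theta|\le2\pi. \tag{4}$$

Moreover, for j = 0, 1 and all real t, with y = t/s and absolute implied constants,

$$EM_j(S-t)=\Phi(-y)+\frac{\gamma(y^2-1)\varphi(y)}{6s^3}+O(s^{-2}), \tag{5}$$

$$E\,[1+(S-t)^2]^{-1}=O(1/s).\qquad\square \tag{6}$$

*Proof:* Let D be the difference of two independent copies of one summand. Since (1 − cos u)/u² decreases on (0, 2π], we have $E\cos\theta D\le1-(1-\cos\theta)ED^2$. Multiplying over the summands gives (4).

The transform of $(\sin\pi y/\pi y)^2$ is $(1-|\theta|/2\pi)^+$. By (4), the expectation of this function at S − t is O(1/s). Hence every unit interval has probability O(1/s), which gives (6).

As |γ| ≤ s², (5) is trivial for s ≤ 1. Let s > 1, and let χ be the transform of $M_j'$. Then

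$$EM_j(S-t)=\frac12+\frac1{2\pi}\int_{-2\pi}^{2\pi}\chi(\theta)\,\frac{\operatorname{Im}[f(\theta)e^{-i\theta t}]}{\theta}\,d\theta .$$

For π ≤ |θ| ≤ 2π we have χ(θ) = O(2π − |θ|), so by (4) this range contributes $O(s^{-2})$. For |θ| ≤ π we have χ(θ) = 1 + O(θ²) and

$$f(\theta)=e^{-s^2\theta^2/2}(1-i\gamma\theta^3/6)+O\big((s^2\theta^4+s^4\theta^6)e^{-cs^2\theta^2}\big).$$

This follows by expanding log f when |θ| is below a small constant, and from (4) otherwise. Dropping the remainder, replacing χ by 1, and extending the integral to the real line each cost $O(s^{-2})$. The remaining Gaussian integral gives (5).

Q. E. D.

Two facts about the variables of Section 2.2 will be needed. Let $U\in[0,w_k]$ have mean μ, and put $Q=U(w_k-U)$. The variance deficit of U is

$$D_k:=w_k^2/4-\operatorname{Var}U=(\mu-w_k/2)^2+EQ. \tag{7}$$

Also, $E(U-\mu)^3=(w_k-2\mu)\operatorname{Var}U-E[(U-\mu)Q]$. By (7), each of these two terms is at most $\frac12w_k^2\sqrt{D_k}$ in absolute value. Summing over subjects and using the Cauchy–Schwarz inequality gives

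$$|\gamma|\le2w\sigma\sqrt{\sigma^2-s^2}. \tag{8}$$

### 3.2. Bounding the Largest Penalty

**Proposition 1:** The following hold in every cell of every design.

(a) $\rho\le\min\{\sigma/2,\ \kappa\sigma+0.56\,w\}$.

(b) There are two states, with treatment effects ±d*σ in the cell, such that every rule for choosing the cell's treatment has average loss at least κσ − Cw²/σ over these states. Here loss is the absolute effect times the probability of error, and C is an absolute constant. □

*Proof:* (a) We may assume s > 0. Put y = δ/s and r = s/σ. Cantelli's inequality gives

$$\delta P(S\ge\delta)\le sy/(1+y^2)\le\sigma/2. \tag{9}$$

A centered two-point law with range l and variance V has third absolute moment lV − 2V²/l, which increases with l. Every centered law on an interval is a mixture of centered laws on at most two points of that interval. By Jensen's inequality, with $V_i=\operatorname{Var}U_i$, and then by Cauchy–Schwarz,

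$$\sum_iE|U_i-EU_i|^3\le w\sum_i\big(V_i-2V_i^2/w_{k(i)}^2\big)\le ws^2/A,\qquad A:=\frac{2}{2-r^2}.$$

The Berry–Esseen theorem for independent summands holds with constant 0.56 (Shevtsova, 2010). Therefore

$$\delta P(S\ge\delta)\le sy\Phi(-y)+0.56\,wy/A .$$

This proves the claim if y ≤ A.

If y > A, average this bound and (9) with weights A/y and 1 − A/y. The function (1 + y²)Φ(−y) decreases for y ≥ 1, so it is below 0.318 there. We obtain

$$\delta P(S\ge\delta)\le0.56\,w+\sigma r\,\frac{y-0.682A}{1+y^2}.$$

By the discriminant, the last term is at most κσ for all y if 0.682A ≥ r/(4κ) − κ/r. So it suffices that

$$1.364/(2-r^2)-1.471r+0.169/r>0\quad\text{on }(0,1].$$

This function is convex. At r = 0.89 its value exceeds 0.009 and its slope lies in (−0.03, 0). Its tangent there is thus positive on (0, 1].

(b) We may assume that w/σ is small, since otherwise the bound is negative. Let $U_i=w_kB_i$, where $B_i$ is Bernoulli with mean $\frac12\mp\alpha_k$ in state $P_\pm$, and $\alpha_k=d^*w_k/(4\sigma)$. The effects are ±d*σ. The log likelihood ratio is

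$$L=\log\frac{dP_-}{dP_+}=\sum_i\ell_{k(i)}(B_i-\tfrac12),\qquad \ell_k=2\log\frac{1+2\alpha_k}{1-2\alpha_k}=8\alpha_k(1+O(\alpha_k^2)).$$

Let $\ell=\max_k\ell_k$, which has order w/σ. Under $P_+$, L has mean $-2d^{*2}+O(\ell^2)$, variance $4d^{*2}+O(\ell^2)$ and third central moment $O(\ell^2)$. By (5) and symmetry, the rule that picks treatment 0 with probability $M_0(L/\ell)$ errs with probability $\beta+O(\ell^2)$ in each state.

The likelihood ratio rule minimizes the sum of the two error probabilities. Since $|dP_+-dP_-|\le|L|(dP_++dP_-)$, it improves on the preceding rule by at most

$$\sum_\pm E_\pm\big[\,|L|\,|M_0(L/\ell)-1_{\{L>0\}}|\,\big]\le C\ell\sum_\pm E_\pm(1+L^2/\ell^2)^{-1}=O(\ell^2),$$

by (6). Multiplying by d*σ gives the claim.

Q. E. D.

Part (a) is smaller than Manski's bound $e^{-1/2}\sigma$ in every design. The two parts together show that ρ = κσ + O(w). The next section identifies the O(w) term.

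## 4. The Penalty to Second Order

### 4.1. The Lattice Correction

Let Z be standard normal, and let {·} denote the fractional part. For τ ≥ 0, define

$$G(u,\tau)=\tfrac12-E\{u+\tau Z\},\qquad g(\tau)=\sup_uG(u,\tau).$$

Set both to zero at τ = ∞. For τ > 0,

$$G(u,\tau)=\sum_{j\ge1}e^{-2\pi^2j^2\tau^2}\,\frac{\sin2\pi ju}{\pi j}.$$

The function g is nonnegative, because G has mean zero in u. It is nonincreasing, because raising τ averages G over u. It is continuous on [0, ∞], with g(0) = 1/2. Continuity at zero holds because G(u, τ) → 1/2 − u for 0 < u < 1.

Let $\operatorname{dist}(a)=\min_{m\in\mathbb Z^K}\|a-m\|$. For d > 0, define the *lattice correction*

$$\Lambda(d)=\sup_{0\le a_k\le w_k,\ \ 0<h\le w}\Big\{h\,g\big(\operatorname{dist}(a/h)\big)-d\,(\sigma-\|a\|)\Big\}. \tag{10}$$

One may think of $a_k$ as the range of a two-point law in stratum k. The first term is nature's gain from bringing the estimate close to a lattice of span h. The second is its cost in lost variance. A similar distance to the integer lattice is used in the anti-concentration theory of Rudelson and Vershynin (2008).

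Clearly 0 ≤ Λ ≤ w/2, and Λ is convex and nonincreasing in d.

### 4.2. A Local Limit Lemma

Consider a sequence, indexed by n → ∞, of sums $T=\sum_ia_iB_i$. The $B_i$ are independent Bernoulli variables with a common mean p → 1/2. The indices fall into a fixed number of groups, each with size of exact order n. Within group k, $a_i\to\omega_k\in(0,1]$ uniformly. Let $s_T^2=\operatorname{Var}T$, and let t satisfy $(t-ET)/s_T\to d$.

Call the $\omega_k$ *commensurable* if $\omega_k=h_0m_k$ for positive integers $m_k$ with greatest common divisor 1. In that case write $m_i$ for the integer of the group of i, and put

$$h=\frac{\sum a_i^2}{\sum a_im_i},\qquad r_i=\frac{a_i}{h}-m_i,\qquad\tau^2=p(1-p)\sum r_i^2,\qquad u=p\sum r_i-\frac th. \tag{11}$$

Then $h\to h_0\le1$, $\max|r_i|\to0$ and $\sum r_ia_i=0$.

**Lemma 2:** (a) Let Y be independent of T, with $Y/s_T\to0$ in probability. Suppose either that Y = 0 and the $\omega_k$ are not commensurable, or that $Ee^{i\theta Y}\to0$ uniformly on compact sets excluding zero. Then $s_TE\psi(T+Y-t)\to0$ and $s_TP(T+Y=t)\to0$.

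(b) If the $\omega_k$ are commensurable, then

$$s_TE\psi(T-t)\le\varphi(d)h_0\,g(\tau)+o(1).$$

If also $\tau\to\tau_0\in[0,\infty]$ and $u\to u_0\notin\mathbb Z$ modulo 1, then $s_TE\psi(T-t)\to\varphi(d)h_0G(u_0,\tau_0)$ and $s_TP(T=t)\to0$. □

*Proof:* We use the band-limited test functions familiar from local limit theory (Breiman, 1968, Chapter 10). In (b), put Y = 0. Passing to subsequences, assume in the commensurable case that $\tau\to\tau_0$ and $u\to u_0$ modulo 1, with $u_0$ arbitrary.

The function

$$q_0(y)=\frac{y-\sin y}{y^3}=\frac12\int_0^1(1-\theta)^2\cos(\theta y)\,d\theta$$

lies between two positive multiples of 1/(1 + y²). For real ζ, let $q(y)=e^{i\zeta y}q_0(y)$. Then $\hat q$ is continuous with compact support, and

$$s_TEq(T+Y-t)=\frac{s_T}{2\pi}\int\hat q(\theta)\,Ee^{i\theta(T+Y-t)}\,d\theta. \tag{12}$$

Call θ resonant if $\theta\omega_k\in2\pi\mathbb Z$ for all k. The resonant points are $2\pi j/h_0$, $j\in\mathbb Z$, in the commensurable case. Otherwise zero is the only one. On any compact set free of resonant points, $|Ee^{i\theta T}|\le e^{-cn}$ for large n. So only small neighborhoods of finitely many resonant points matter.

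Near the j-th point, put $\theta=2\pi j/h+z/s_T$ and $z_i=2\pi jr_i+za_i/s_T$. Terms multiplied by j are absent when j = 0. Then

$$e^{i\theta(T-t)}=\exp\Big[i\sum z_i(B_i-p)\Big]\exp\Big[2\pi iju-iz\,\frac{t-ET}{s_T}\Big],$$

and, since $\sum r_ia_i=0$,

$$p(1-p)\sum z_i^2=4\pi^2j^2\tau^2+z^2 .$$

Throughout the neighborhood $|z_i|\le1$. Hence the expectation of the first factor has modulus at most $\exp[-c(j^2\tau^2+z^2)]$. For fixed z we have $\max|z_i|\to0$, so this expectation tends to $\exp(-2\pi^2j^2\tau_0^2-z^2/2)$.

By dominated convergence, the neighborhood of zero contributes $\varphi(d)\hat q(0)$ to the limit of (12). The other neighborhoods contribute nothing in case (a), or when $\tau_0=\infty$. In the remaining case the limit is

$$\varphi(d)\sum_j\hat q(2\pi j/h_0)\,e^{2\pi iju_0-2\pi^2j^2\tau_0^2}.$$

Thus the limit is always $\varphi(d)\int q\,d\mu$. In the former cases μ is Lebesgue measure. In the last, by Poisson summation,

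$$\int q\,d\mu=h_0\,E\sum_{l\in\mathbb Z}q\big(h_0(l+u_0+\tau_0Z)\big).$$

As ζ is arbitrary, the finite measures $s_Tq_0(y)P(T+Y-t\in dy)$ converge weakly to $\varphi(d)q_0\,d\mu$. The function $\psi/q_0$ is bounded and upper semicontinuous, and is continuous except at zero. Hence

$$\limsup s_TE\psi(T+Y-t)\le\varphi(d)\int\psi\,d\mu .$$

If μ has no atom at zero, the limit exists and equals the right side, and $s_TP(T+Y=t)\to0$.

For Lebesgue measure, $\int\psi\,d\mu=0$. Otherwise use the identity

$$\sum_l\psi\big(h_0(l+y)\big)=\tfrac12-\{y\}.$$

It holds because both sides are right-continuous with mean zero and, as $h_0\le1$, both have j-th Fourier coefficient 1/(2πij) for j ≠ 0. So $\int\psi\,d\mu=h_0G(u_0,\tau_0)\le h_0g(\tau_0)$. Continuity of g completes the proof.

Q. E. D.

### 4.3. Expected Welfare and Maximum Regret

Here is the main result.

**Proposition 2:** Fix the covariate distribution and a cell. Let $\min_kn_k\to\infty$, with no restriction on the ratios of the $n_k$. Then, uniformly for d in compact subsets of (0, ∞),

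$$e(d\sigma)=\Phi(-d)+\frac{\varphi(d)}{\sigma}\big[\Lambda(d)+o(w)\big]. \tag{13}$$

Consequently,

$$\rho=\kappa\sigma+\beta\Lambda(d^*)+o(w). \tag{14}$$

Both statements remain true under any method of breaking ties. □

*Proof:* It suffices to prove (13) along a subsequence of any sequence of designs and effects with $d_n=\delta/\sigma\to d\in(0,\infty)$. We pass to subsequences freely.

*Step 1: Preliminaries.* Put n = 1/w. Divide $U_i$, $w_k$, δ, σ and Λ by w. In these units, $\max w_k=1$, $n_kw_k=\pi_kn$, and σ² has exact order n.

Assume $w_k\to\omega_k$. Call stratum k *coarse* if $\omega_k>0$ and *fine* otherwise. Coarse strata have sizes of exact order n. Label one of them k = 1.

The fine strata contribute an amount $\sigma_f^2=o(n)$ to σ². Let Y be their contribution to S, so that Y/σ → 0 in probability. If Var Y → ∞, then (4), rescaled by the largest fine weight, shows that $Ee^{i\theta Y}\to0$ uniformly on compact sets excluding zero.

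For any sequence of states with σ − s = O(1), inequality (8) gives $\gamma/s^3=o(1/\sigma)$. Writing the step function as $M_1+\psi$ and using (5), we obtain

$$\sigma\big[P(S\ge\delta)-\Phi(-d_n)\big]=\sigma E\psi(S-\delta)-\varphi(d)\,d\,(\sigma-s)+o(1). \tag{15}$$

*Step 2: Simplifying Λ.* If the coarse $\omega_k$ are commensurable, define $h_0$ and $m_k$ as in Section 4.2, and put $m_k=0$ on fine strata. For a vector a that vanishes on fine strata, let $\tau_a=\inf_{h>0}\|a/h-m\|$. Put

$$\Lambda'=\sup_a\big\{h_0\,g(\tau_a)-d\,(\sigma-\|a\|)\big\},$$

the supremum being over such vectors with $0\le a_k\le w_k$. If the coarse $\omega_k$ are not commensurable, put Λ′ = 0. We claim that

$$\Lambda(d_n)=\max(0,\Lambda')+o(1). \tag{16}$$

In both suprema, only vectors with σ − ‖a‖ = O(1) can give a nonnegative value. Such vectors satisfy $w_k-a_k=O(n^{-1/2})$ on coarse strata.

For such a vector in the definition of Λ′, $\tau_a$ is attained at

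$$h_a=\sum n_ka_k^2\Big/\sum n_ka_km_k .$$

We have $h_a\le1$, $h_a\to h_0$ and $\operatorname{dist}(a/h_a)\le\tau_a$. Together with Λ ≥ 0, this proves "≥" in (16).

Conversely, let (a, h) attain $\Lambda(d_n)$ up to o(1). If $h\,g(\operatorname{dist}(a/h))\to0$, then $\Lambda(d_n)\to0$. Otherwise we may assume that $h\to h_1>0$ and that dist(a/h) is bounded. Since every $n_k\to\infty$, the nearest integer vector m′ is eventually constant and satisfies $\omega=h_1m'$.

Thus the coarse $\omega_k$ are commensurable, with $m'=jm$ and $h_0=jh_1$ for an integer j ≥ 1. On the fine strata, $\sum n_ka_k^2=O(1)$. Setting these $a_k$ to zero changes ‖a‖ by o(1) and does not increase $\|a/h-m'\|$. The resulting vector has $\tau_a\le\|a/h-m'\|/j$. As g is nonincreasing and $h_0\ge h_1$, this proves "≤".

*Step 3: The lower bound.* Take a vector a with $0\le a_k\le w_k$ and σ − ‖a‖ = O(1). Suppose that either a vanishes on fine strata, or $a_k=w_k$ on fine strata and $\sigma_f\to\infty$. Reduce $a_1$ by $2/n_1$. This changes ‖a‖, and $\tau_a$ when it is defined, by o(1).

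Construct a state with a parameter b ∈ [0, 2], as follows.

- In fine strata, $U_i=(w_k\pm a_k)/2$ with equal probabilities.
- In coarse strata, $U_i=a_kB_i$ with $B_i$ Bernoulli(p), and $b/n_1$ is added to each $U_i$ in stratum 1.

Let $T=\sum a_iB_i$ over the coarse strata, and let $t=\frac12\sum_{\text{coarse}}n_kw_k-b$. Choose p so that ET = t − δ, which is condition (2). Then $p=\frac12+O(n^{-1/2})$ uniformly in b. Hence s = ‖a‖ + o(1). Also S − δ = T + Y − t.

If Var Y → ∞, or if Y = 0 and the coarse $\omega_k$ are not commensurable, Lemma 2(a) gives σEψ(S − δ) → 0.

Otherwise Y = 0 and (11) applies. In it, h does not depend on b, and

$$\tau=2\sqrt{p(1-p)}\,\tau_a,\qquad u=-\delta/h-p\sum m_i .$$

As b runs through [0, 2], u sweeps an interval of length $2\sum m_i/\sum a_i\to2/h_0\ge2$. So we can choose b to make u equal, modulo 1, to any given $u_0\notin\mathbb Z$. Assume $\tau_a\to\tau_0$. Lemma 2(b) gives

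$$\sigma E\psi(S-\delta)\to\varphi(d)h_0G(u_0,\tau_0).$$

By choice of $u_0$, this limit is arbitrarily close to $\varphi(d)h_0g(\tau_0)\ge0$.

Now apply the construction in two ways. If Λ′ has a positive limit, take a nearly attaining Λ′. Otherwise take $a_k=w_k$, except that the fine coordinates are set to zero if $\sigma_f$ is bounded. Then σ − ‖a‖ = o(1). In both cases, (15) and (16) give

$$\sigma[e(\delta)-\Phi(-d_n)]\ge\varphi(d)\Lambda(d_n)-o(1).$$

In these states P(S = δ) = o(1/σ), so tie-breaking is immaterial.

*Step 4: The structure of nearly worst states.* For the upper bound, take any sequence of states. Since Λ ≥ 0, we may assume that $P(S\ge\delta)\ge\Phi(-d_n)$. Cantelli's inequality then gives s ≥ cσ. The Berry–Esseen bound P(S ≥ δ) ≤ Φ(−δ/s) + 0.56/s then gives σ − s = O(1).

So (15) applies, and $D_k=O(n^{-1/2})$ in each coarse stratum. By (7), the law of $U_i$ in such a stratum converges to the uniform law on $\{0,\omega_k\}$.

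We now use a Bernoulli decomposition, a classical device (see Aizenman et al., 2009). Let $Q_k$ be the quantile function in coarse stratum k. Take independent variables $H_i$ uniform on (0, 1) and $B_i$ Bernoulli(1/2), and represent

$$U_i=L_i+A_iB_i,\qquad L_i=Q_k(H_i/2),\qquad L_i+A_i=Q_k\big((1+H_i)/2\big).$$

Then $w_k-A_i\to0$ in probability. Choose η → 0 so slowly that $P(w_k-A_i>\eta)\to0$. Call i *regular* if $w_k-A_i\le\eta$. Put $a_k=E[A_i\mid i\text{ regular}]$ in coarse strata and $a_k=0$ in fine strata.

For regular i, the numbers $L_i$ and $w_k-L_i-A_i$ lie in [0, η] and sum to $w_k-A_i$. Therefore

$$E[U_i(w_k-U_i)\mid H_i]\ge\tfrac12(w_k-\eta)(w_k-A_i).$$

By (7), in each coarse stratum,

$$D_k\ge(1-o(1))\tfrac12w_k(w_k-a_k)\ge(1-o(1))\tfrac14(w_k^2-a_k^2).$$

It follows that $w_k-a_k=O(n^{-1/2})$ there, and that

$$s^2\le\|a\|^2+\operatorname{Var}Y+o(\sqrt n). \tag{17}$$

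*Step 5: The upper bound.* Assume that Var Y either is bounded or tends to infinity. Let $\mathcal F$ be generated by all the $H_i$, by the $B_i$ with i irregular, and, in the bounded case, by Y. Put $T=\sum_{i\text{ regular}}A_iB_i$. For some $\mathcal F$-measurable t, S − δ equals T − t in the bounded case and T + Y − t in the other.

In each coarse stratum, the fraction of regular indices tends to one in probability. Hence $\operatorname{Var}(T\mid\mathcal F)/\sigma^2\to1$ in probability and in mean. Since s ≤ σ, it follows that $\operatorname{Var}E[S\mid\mathcal F]=o(\sigma^2)$. So $(t-E[T\mid\mathcal F])/\sigma\to d$ in probability. Along a subsequence, the hypotheses of Lemma 2 therefore hold conditionally on $\mathcal F$, almost surely.

The conclusions of the lemma may be integrated. Indeed, when at least half of stratum 1 is regular, (6) bounds $\sigma E[\,|\psi(S-\delta)|\mid\mathcal F]$ by a constant. The complementary event has exponentially small probability, and ψ is bounded.

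If Var Y → ∞ or the coarse $\omega_k$ are not commensurable, Lemma 2(a) gives σEψ(S − δ) → 0. The right side of (15) is then at most o(1).

In the remaining case, let $n_k'$ be the number of regular indices in coarse stratum k, and let $\bar A_k$ be the average of their $A_i$. These $A_i$ have mean $a_k$ and lie in an interval of length η, so $\bar A_k-a_k=o_P(n^{-1/2})$. With h and τ as in (11), Jensen's inequality and the triangle inequality give

$$\tau\ge\Big[\tfrac14\sum_{\text{coarse}}n_k'(\bar A_k/h-m_k)^2\Big]^{1/2}\ge(1-o_P(1))\,\tau_a-o_P(1).$$

Since g is nonincreasing and continuous on [0, ∞], Lemma 2(b) yields

$$\sigma E\psi(S-\delta)\le\varphi(d)h_0\,g(\tau_a)+o(1).$$

By (17), s ≤ ‖a‖ + o(1). Hence (15) gives

$$\sigma\big[P(S\ge\delta)-\Phi(-d_n)\big]\le\varphi(d)\big[h_0\,g(\tau_a)-d\,(\sigma-\|a\|)\big]+o(1). \tag{18}$$

With (16), this completes the proof of (13).

*Step 6: The largest penalty.* Return to the original units. If δ/σ lies outside [1/6, 6], Cantelli's inequality gives δe(δ) ≤ 6σ/37, and 6/37 < κ. For d in [1/6, 6], (13) gives, uniformly,

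$$d\sigma\,e(d\sigma)=\sigma d\,\Phi(-d)+d\varphi(d)\Lambda(d)+o(w).$$

As σ/w → ∞, near-maximizers tend to d*. The functions Λ/w are convex and uniformly bounded, so they are equicontinuous at d*. This gives (14).

Q. E. D.

### 4.4. The CES Rule Conditioning on All Covariates

For rule $z_x$, each cell has two strata. Let their sizes be $N_0\le N_1$; the labeling does not affect (10). Put $N=N_0+N_1$. Then $\sigma=\frac12(N_0^{-1}+N_1^{-1})^{1/2}$ and $w=1/N_0$.

**Corollary:** Let $N_0\to\infty$ and fix d > 0.

(a) If $N_1/N_0$ tends to an irrational number, then Λ(d) = o(w). If $N_1/N_0$ is a fixed rational number, then $\Lambda(d)=1/[2\operatorname{lcm}(N_0,N_1)]+o(w)$.

(b) If $N_1/N_0\to\infty$, then $\Lambda(d)/w=\big[\tfrac12-dN_0^{3/2}/(4N_1)\big]^++o(1)$.

(c) If $N_1/N_0\to1$, then, with $I=(N_1-N_0)/(2\sqrt N)$,

$$\Lambda(d)/w=\max_{0\le\tau\le I}\{g(\tau)-d\,(I-\tau)\}+o(1).\qquad\square$$

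*Proof:* Use (16), in units with w = 1. In (a), the weights are incommensurable in the limit in the first case. In the second, $a=(w_0,w_1)$ has $\tau_a=0$ and costs nothing.

In (b) there is one coarse stratum, so $\tau_a=0$ and $h_0=1$. The best vector is a = (1, 0), for which $\sigma-\|a\|\sim N_0^{3/2}/(4N_1)$.

In (c), m = (1, 1) and $h_0=1$. For vectors with σ − ‖a‖ = O(1),

$$\tau_a=(1+o(1))\frac{\sqrt N}4|a_0-a_1|,\qquad\sigma-\|a\|=(1+o(1))\frac{\sqrt N}4\sum_k(w_k-a_k).$$

Also $\frac{\sqrt N}{4}(w_0-w_1)=(1+o(1))I$. If I is bounded, the cheapest way to reach $\tau_a=\tau\le I$ is to reduce $a_0$ alone, and this lowers ‖a‖ by I − τ + o(1). If I → ∞, both sides of the claim tend to zero.

Q. E. D.

*Binary Outcomes Need Not Be Least Favorable*

If outcomes are binary, then $a_k=w_k$ in the coarse strata in Step 4. In case (c), inequality (18) therefore bounds the maximum regret over binary states by κσ + βw g(I) + o(w). By contrast, taking τ = 0 in the Corollary gives

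$$\rho\ge\kappa\sigma+\beta w\,(\tfrac12-d^*I)+o(w).$$

The second expression is the larger, because g(I) < 1/2 − d*I for 0 < I ≤ 0.65. To check this, note that {u + IZ} has density at most $1+1/(I\sqrt{2\pi})$. Its mean is at least half the reciprocal of this bound, which exceeds 0.77I when I ≤ 1/4. On the rest of the range, the Fourier series gives g(1/4) < 0.094 and g(1/2) < 0.003. These lie below 1/2 − d*/2 and 1/2 − 0.65d* respectively.

Thus, if $(N_1-N_0)/\sqrt N$ has a limit in (0, 1.3], a computation confined to binary outcomes understates maximum regret by an amount of exact order 1/N.

*Balanced Designs Are Not Best in Large Samples*

When $N_0=N_1$, (14) becomes

$$\rho=\frac{\kappa}{\sqrt N}+\frac\beta N+o(1/N), \tag{19}$$

however ties are broken. Now let $N_1-N_0$ grow faster than $N^{1/2}$ but more slowly than $N^{3/4}$. Then Λ(d*) = o(1/N) and $\sigma=N^{-1/2}+o(1/N)$. The term β/N disappears.

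The gain is worth $(2/d^*+o(1))\sqrt N\approx2.66\sqrt N$ subjects. Manski (2003, Section 5.5) found that equal assignment minimizes his upper bound, and cautioned that it might not minimize maximum regret. For the CES rule with N large, it does not.

## 5. Sample Sizes for the Beneficial Use of Covariate Information

Manski compared an upper bound on $R(z_x)$ with the regret that pooling would incur in the absence of sampling error. A pooled rule suffers from sampling error too, and the following construction makes it pay both costs.

Consider a cell in which one covariate value has conditional probability 1 − ε, where 0 < ε ≤ 1/2. Take any outcome distributions for this value, with signed effect Δ = E[y(1) − y(0)] and sample difference $\hat\Delta$. Put η = ε/(1 − ε), and transform these outcomes to

$$y'(1)=\eta+(1-\eta)y(1),\qquad y'(0)=(1-\eta)y(0).$$

Give everyone else in the cell the outcomes y′(0) = 1 and y′(1) = 0.

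In the new state the pooled effect is (1 − 2ε)Δ, and its estimate is $(1-2\varepsilon)\hat\Delta$. A rule that treats the whole cell alike has regret, per member of the cell,

$$[\varepsilon+(1-2\varepsilon)\Delta]^+-(1-2\varepsilon)\Delta\,P(\text{treatment }1)\ \ge\ \varepsilon1_{\{\Delta>0\}}+(1-2\varepsilon)|\Delta|\,P(\text{error}). \tag{20}$$

Here an error is a choice contrary to the sign of Δ.

### 5.1. Comparison with Coarser CES Rules

**Proposition 3:** In every design with all $N_{t\xi}\ge1$, and for every v that merges at least two covariate values, $R(z_x)<R(z_v)$. □

*Proof:* Both maximum regrets are sums over the cells of v. Consider a cell with at least two values. We use the bound $\rho_\xi\le1/4$, which Manski (2003, footnote 15) credits to Stoye. It holds because $\hat\Delta\le1$ implies $\Delta\le P(\hat\Delta>0)$.

Suppose that some value ξ has conditional probability 1 − ε ≥ 1/2. By (20), the maximum regret of $z_v$ in the cell is at least $\varepsilon+(1-2\varepsilon)\rho_\xi$. That of $z_x$ is at most $(1-\varepsilon)\rho_\xi+\varepsilon/4$. The difference is at least ε/2.

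Otherwise some set of values has conditional probability α ∈ [1/3, 1/2]. To find it, add values in decreasing order of probability until the total reaches 1/3, and take the complement if the total exceeds 1/2. Give this set the effect 1, and give the rest of the cell the effect −α/(1 − α). Any common treatment then has regret α > 1/4.

Q. E. D.

Stoye (2009) showed that a minimax-regret rule can condition on all covariates at every sample size. Proposition 3 is the counterpart for CES rules, which in general are not minimax-regret rules.

### 5.2. Comparison with All Pooled Rules, for a Binary Covariate

Manski's sufficient sample sizes guarantee more: they make $z_x$ better than *every* pooled rule. Let $X=\{\xi_1,\xi_2\}$, with $P(x=\xi_1)=\varepsilon\le1/2$. Let $R_0$ be the infimum of maximum regret over all rules that give both values the same allocation. These rules may use all the data.

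In what follows σ, w and Λ refer to the common value $\xi_2$, and $\rho_1\le1/4$ refers to the rare value $\xi_1$.

**Proposition 4:** Let all $N_{t\xi}\ge1$.

(a) There is an absolute constant $C_0$ such that $R(z_x)<R_0$ whenever $\min_tN_{t\xi_2}\ge C_0/\varepsilon$.

(b) If $\min_tN_{t\xi_2}\to\infty$ and ε = O(w), then

$$R(z_x)-R_0=\beta\Lambda(d^*)-\varepsilon\,(\tfrac12-\rho_1)+o(w).\qquad\square \tag{21}$$

*Proof:* Average (20) over the two states of Proposition 1(b). The transformed data are a fixed function of the original data, so

$$R_0\ge\varepsilon/2+(1-2\varepsilon)(\kappa\sigma-Cw^2/\sigma). \tag{22}$$

By Proposition 1(a), $R(z_x)\le(1-\varepsilon)\kappa\sigma+0.56w+\varepsilon/4$. Since κσ < 1/8 and w ≤ 2σ, we get $R_0-R(z_x)\ge\varepsilon/8-Cw$. This proves (a).

Under the conditions of (b), Proposition 2 gives

$$R(z_x)=\kappa\sigma+\beta\Lambda(d^*)+\varepsilon\rho_1+o(w).$$

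In view of (22), it remains to find a pooled rule with maximum regret at most κσ + ε/2 + o(w).

Let $\Delta_j$ and $\hat\Delta_j$ be the signed effect and the sample difference at $\xi_j$. Put λ = 1 − 1/(2β). Choose treatment 1 with probability

$$M_0\big((\hat\Delta_2+\lambda\varepsilon\hat\Delta_1)/w\big).$$

Take any sequence of states in which this rule has regret at least κσ. By symmetry, assume $\delta=\Delta_2\ge0$. Put $S=\delta-\hat\Delta_2$, and let π be the probability of choosing treatment 0. Regret is

$$(1-\varepsilon)\delta\pi+\varepsilon\,[\Delta_1^+\pi+\Delta_1^-(1-\pi)]. \tag{23}$$

So δπ ≥ κσ − O(w).

If Y is an independent draw from $M_0$, then $\pi=P(S+wY-\lambda\varepsilon\hat\Delta_1\ge\delta)$. Chebyshev's inequality gives $\pi\le(s^2+O(w^2))/\delta^2$. These facts imply that both δ and s have exact order σ.

Put y = δ/s. Apply (5) conditionally on $\hat\Delta_1$, expand, and use $E\hat\Delta_1=\Delta_1$. This gives

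$$\pi=\Phi(-y)-\varphi(y)\lambda\varepsilon\Delta_1/s+O(|\gamma|/\sigma^3)+O(w^2/\sigma^2).$$

In particular δπ ≤ syΦ(−y) + O(w). This forces s/σ → 1 and y → d*. By (8), $\gamma/\sigma^3=o(w/\sigma)$. Hence π → β and

$$\delta\pi\le\kappa\sigma-\beta\lambda\varepsilon\Delta_1+o(w).$$

Since −βλ = 1/2 − β, regret (23) is at most

$$\kappa\sigma+\varepsilon\big[(\tfrac12-\beta)\Delta_1+\beta\Delta_1^++(1-\beta)\Delta_1^-\big]+o(w)=\kappa\sigma+\tfrac12\varepsilon|\Delta_1|+o(w).$$

As $|\Delta_1|\le1$, this proves (b).

Q. E. D.

*The Threshold in Balanced Designs*

Let N subjects with the common value be divided equally between the treatments. Let ε → 0 and N → ∞. Then βΛ(d*) = β/N + o(1/N), and Proposition 4 locates the threshold at

$$N^*=\frac{\beta}{(\frac12-\rho_1)\,\varepsilon}.$$

If lim inf N/N* > 1, rule $z_x$ eventually beats every pooled rule. If lim sup N/N* < 1, some pooled rule eventually beats $z_x$.

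We always have N* ≤ 4β/ε ≈ 0.904/ε. Equality holds when one rare subject receives each treatment, because y(0) = 0 and y(1) Bernoulli(1/2) then give $\rho_1=1/4$.

Condition (37) of Manski (2003) requires at least N > (1 − ε)²/(eε²). At ε = 0.01 this is more than 3,600 subjects, whereas the asymptotic formula gives N* of at most about 90.

In designs with Λ(d*) = o(w), the threshold is lower still. There, (21) shows that $z_x$ eventually beats every pooled rule whenever ε/w stays bounded away from zero.

## 6. Conclusion

For two treatments, bounded outcomes and stratified sampling, Proposition 2 replaces the large-deviations penalty for CES rules with the sharp penalty, evaluated to second order. The second term shows how nature adapts outcome distributions to the design and how an experimenter can prevent it from gaining by doing so. It also fixes the sample size at which conditioning on a rare covariate value becomes better than every form of pooling.

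Propositions 1, 3 and 4(a) hold at finite sample sizes. Propositions 2 and 4(b) are asymptotic, and I have not obtained rates for their remainders. Under simple random sampling, conditioning on the realized stratum sizes yields upper bounds, but I have not shown that they are sharp. In that design nature must choose the state before the sizes are drawn, and the exact second term remains to be found.
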